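# Capacity Within Three Bits per Antenna for Open-Loop Overlaid Network MIMO with Partial Cooperation and Dominant Private Links

Claude

*Autonomous unpublished manuscript*

## Abstract

In open-loop overlaid network MIMO, each of $K$ base stations (BSs) serves one private mobile station (MS), and all BSs jointly send one message to a set of common MSs. Yu, Zhang and Lau optimized one fixed power splitting ratio per BS. We determine how much any code can gain over such a design. We keep their model: block Rayleigh fading known only at the receivers, no inter-cell interference at the private MSs, and no sharing of private messages. We assume that BSs have at least as many antennas as MSs, and that no BS reaches a common MS more strongly than its own private MS. We prove that overlaying with time-varying ratios is within 3 bits per receive antenna of the capacity region, whatever the number of cells, the powers and the coherence time. The rate region of fixed ratios misses capacity by $\frac12\log K+O(1)$ per antenna in the worst case. For a fixed number of common MSs, $\Theta(\sqrt{\log K})$ power profiles are necessary and sufficient for a bounded worst-case gap. The same converse gives the capacity region of the Gaussian many-to-one interference channel within 6 bits per user, provided no cross link exceeds the direct link of the same transmitter.

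## I. Introduction

Fast-moving users cannot supply their BSs with current channel state information (CSI). For this setting, Yu, Zhang and Lau [1] superimposed a cooperative stream for cell-edge users on non-cooperative streams for cell-center users. They chose the long-term power split through a game and found numerically that its equilibrium is close to the best split. This leaves open how close the best split is to the best code.

All private streams in this network interfere at the common MSs, so its nearest relative is the Gaussian many-to-one interference channel. Bresler, Parekh and Tse [2] found the capacity region of that channel within $(2K+5)\log_2K$ bits per user, for all gains. Its exact sum capacity is known when the cross-to-direct power ratios add up to at most one [3], [4]. Sum rates within $K/2-1$ bits are known in further regimes [5]. For general interference networks, treating interference as noise is within $\log_2(3K)$ bits of capacity under the condition of [6]. The converse of [7] for channel uncertainty concerns degrees of freedom. We know of no bound for either channel whose gap is independent of $K$ when the sum of those ratios is unbounded. Two obstacles stand in the way.

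- **Accumulation of Interference.** A converse that keeps only the strongest interferer overlooks a factor of up to $K$ in power. The entropy power inequality captures this factor, but its direct use requires the noise at the common MS to cover the scaled noises of all private MSs together.
- **Non-Convexity of the Power Tradeoff.** When it does not, the BSs can profit from concentrating their private signals in the same time slots. An outer bound must then account for every such schedule.

In this paper, we extract a power schedule from an arbitrary code and prove that it performs almost as well as the code. Under assumptions A1–A4 below, this gives the capacity region within 3 bits per receive antenna (Theorem 1). We then find the worst-case loss of schedules with $J$ power profiles (Theorem 2). The design of [1] has $J=1$. Finally, we obtain a 6-bit gap for the many-to-one channel whose cross links do not exceed its direct links (Theorem 3).

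Several ingredients are known. We use the I-MMSE relation [8], the MMSE inequality in Verdú and Guo's proof of the entropy power inequality [9], and modulo precoding [10]. Costa [11] used multiplexed power levels on the Z-interference channel. Our selection of noise levels is a form of Riesz's rising sun construction. The new step is Lemma 5, which shows that levels selected separately for each BS fit together at every common MS.

### A. Notations

Logarithms are natural unless bits are specified. We write $x^+=\max\{x,0\}$ and $\log^+x=\log\max\{x,1\}$. Integrals in $u$ run over $(0,1)$. For rate regions $\mathcal A$ and $\mathcal B$, the gap $\Gamma(\mathcal A,\mathcal B)$ is the infimum of all $\delta\ge0$ such that $(\mathbf R-\delta\mathbf 1)^+\in\mathcal B$ for every $\mathbf R\in\mathcal A$. It obeys the triangle inequality.

## II. System Model

There are $K$ BSs with $N_t$ antennas each. There are $K$ private MSs and $M^c$ common MSs with $N$ antennas each. In a block of $T$ channel uses, BS $k$ sends $\mathbf X_k\in\mathbb C^{N_t\times T}$. Private MS $k$ and common MS $j$ receive

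$$
\mathbf Y^p_k=\sqrt{a_k}\,\mathbf H^p_k\mathbf X_k+\mathbf Z^p_k,\qquad
\mathbf Y^c_j=\sum_{k=1}^K\sqrt{b_{jk}}\,\mathbf H_{jk}\mathbf X_k+\mathbf Z^c_j. \tag{1}
$$

This is the model of [1, Sec. III-B]. Powers and path gains are absorbed in $a_k,b_{jk}>0$, so each BS has average power at most one per channel use. We assume the following.

- **A1.** Fading and noise entries are i.i.d. $\mathcal{CN}(0,1)$ and independent across blocks. Only the receivers know the fading. Codes span many blocks.
- **A2.** The messages $W_0,\dots,W_K$ are independent, and BS $k$ knows $(W_0,W_k)$. Private MS $k$ decodes $W_k$, and every common MS decodes $W_0$. All terminals may share randomness $\Omega$ that is independent of the messages and the channel.
- **A3.** $N_t\ge N$.
- **A4.** $b_{jk}\le a_k$ for all $j,k$.

Let $\mathcal C$ be the capacity region of $\mathbf R=(R_0,\dots,R_K)$. Put

$$
B_j=\sum_kb_{jk},\qquad \beta_{jk}=\frac{b_{jk}}{a_k},\qquad G=\max_j\sum_k\beta_{jk}\le K .
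$$

*Remark 1:* As in [1], each common MS decodes the entire common stream and keeps its own part. This costs nothing when the common MSs have identical gain vectors, in particular when $M^c=1$. Unlike [1], we do not require the private MSs to decode $W_0$.

## III. Problem Formulation

### A. Power Schedules

**Definition 1 (Overlay Regions):** A *schedule* is a measurable map $\boldsymbol\theta:(0,1)\to[0,1]^K$. Here $\theta_k(u)$ is the private power fraction of BS $k$ in slot $u$. The values of $\boldsymbol\theta$ are called *profiles*. Write $y_j(u)=\sum_kb_{jk}\theta_k(u)$. The region $\mathcal R$ is the closure of the set of nonnegative $\mathbf R$ that satisfy, for some schedule and all $k,j$,

$$
R_k\le N\int\log\big(1+a_k\theta_k(u)\big)\,du,\qquad
R_0\le N\int\log\frac{1+B_j}{1+y_j(u)}\,du. \tag{2}
$$

The region $\mathcal R_J$ is defined likewise, using schedules with at most $J$ profiles.

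*Remark 2:* Every throughput vector given by the expressions of [1, Lemma 1], including the one at the Nash equilibrium, lies in $\mathcal R_1$. To see this, let $\theta_k$ be the private power ratio of [1] times the rate of the private space-time code.

### B. Time-Varying Overlaying Transmission/Detection Scheme

In each block, $\Omega$ supplies a fresh uniform $u$, and each BS uses $N$ of its antennas. On each of them, BS $k$ sends the sum of two symbols.

The common symbol $x^c$ comes from a $\mathcal{CN}(0,(1-\theta_k)/N)$ codebook for $W_0$. These codebooks are independent across BSs. The private symbol is

$$
x^p=[v-x^c-w]\bmod\lambda,\qquad \lambda^2=6\theta_k/N,
$$

where the real and imaginary parts are reduced to $[-\lambda/2,\lambda/2)$. The private code symbol $v$ and the dither $w$ are independent and uniform on this square. If $\theta_k=0$, then $x^p=0$.

A common MS treats the private signals as noise. A private MS inverts its channel, adds the dither and reduces modulo $\lambda$, which removes the common signal without decoding it.

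**Lemma 1 (Achievable Throughput):** Under A1–A3, let $c=\log(\pi e^2/6)$. For any schedule, the scheme achieves

$$
R_k=N\int\big(\log(a_k\theta_k)-c\big)^+du,\qquad
R_0=N\min_j\Big(\int\log\frac{1+B_j}{1+y_j}\,du-1\Big)^+ .
$$

*Proof:* See Appendix A.

## IV. Capacity Bounds and the Number of Power Profiles

### A. The Capacity Region

**Lemma 2 (Schedule Extracted from a Code):** Assume A1, A2 and A4. For every $\mathbf R\in\mathcal C$ and $\epsilon>0$, there is a schedule with each $\theta_k$ nonincreasing and $\theta_k(u)\in\{0\}\cup[2/a_k,1]$, such that for all $k,j$,

$$
R_k\le N\int\log\max\{2,a_k\theta_k\}\,du+N\log2+\epsilon, \tag{3}
$$

$$
R_0\le N\log(1+B_j)-N\int\log^+y_j\,du+\epsilon. \tag{4}
$$

*Proof:* See Appendix B.

**Theorem 1 (Capacity Within a Universal Gap):** Under A1–A4,

$$
\Gamma(\mathcal C,\mathcal R)\le N\log4,\qquad \Gamma(\mathcal R,\mathcal C)\le N\log5 .
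$$

Moreover, for every $\mathbf R\in\mathcal C$, some schedule lets the scheme of Section III-B achieve $(\mathbf R-N\log 8\cdot\mathbf 1)^+$. The loss is thus at most $3N$ bits in each rate.

*Proof:* See Appendix C.

*Remark 3 (Max-Min Throughput):* Suppose all weights are at most $w_{\max}$. Then the optimal minimum weighted throughputs over $\mathcal C$ and over $\mathcal R$ differ by at most $w_{\max}N\log5$.

*Remark 4 (Inter-Cell Interference):* Suppose each private MS also hears the other BSs, with total interference-to-noise ratio at most $\iota$. Lemma 2 still holds, since those inputs can be revealed to the MS. In Appendix A its noise covariance grows by a factor of at most $1+\iota$. The achievability gaps therefore grow by at most $N\log(1+\iota)$.

### B. The Cost of Using Few Profiles

**Theorem 2 (Number of Profiles):** Assume A1–A4.

1. Every network satisfies
$$\Gamma(\mathcal C,\mathcal R_1)\le N\big[\tfrac12\log(1+G)+\log4\big].$$
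Conversely, fix $\beta\in(0,1]$ and let $a_k=a$ and $b_{jk}=\beta a$, so that $G=\beta K$. Then
$$\liminf_{a\to\infty}\Gamma(\mathcal C,\mathcal R_1)\ge\tfrac N2\log(G/50).$$

2. For every $J$, every network satisfies
$$\Gamma(\mathcal C,\mathcal R_J)\le N\Big[\frac{4M^c\log(1+G)}{J^2}+\log4\Big].$$
Conversely, for all $K$ and $J$, some network with equal $a_k$ and equal $b_{jk}$ has
$$\Gamma(\mathcal C,\mathcal R_J)\ge N\Big[\frac{\log K}{80J^2}-3\Big].$$

*Proof:* See Appendix D.

*Remark 5:* Fixed ratios, used with $N$ spatial streams, are within a constant of capacity when $G$ is bounded. In the worst case they lose $\frac N2\log K+O(N)$, however they are chosen. For fixed $M^c$, a worst-case gap independent of $K$ needs $\Theta(\sqrt{\log K})$ profiles, and that many suffice.

### C. The Gaussian Many-to-One Channel

Consider the non-fading complex scalar channel

$$
Y_k=\sqrt{a_k}X_k+Z_k\quad(1\le k\le K),\qquad
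Y_0=\sqrt{a_0}X_0+\sum_{k=1}^K\sqrt{b_k}X_k+Z_0 .
$$

Inputs and noises have unit power. Each of the $K+1$ transmitters knows only its own message.

We time-share between two kinds of slots. In a *silent* slot, transmitter 0 is off and the others send Gaussian symbols at full power. In an *aligned* slot, transmitter $k\ge1$ sends a QAM symbol plus a lower layer of power $\theta_k(u)$. As in [2], the QAM symbols fall on one lattice at receiver 0.

**Theorem 3 (Many-to-One Channel):** If $0<b_k\le a_k$ for all $k\ge1$, this scheme achieves the capacity region within 6 bits per user, for every $K$ and $a_0$.

*Proof:* See Appendix E.

The bound of [2] also covers $b_k>a_k$, which Theorem 3 does not.

## V. Numerical Examples

We evaluate the formulas (2) for $N=M^c=1$, $a_k=10^4$ and $b_{1k}=10^3$, with 3 bits for every private MS. The best fixed ratio is $\theta_k=7\cdot10^{-4}$. We compare it with a two-profile schedule that sets every $\theta_k=1$ for a fraction $3/\log_2(10001)$ of the time and every $\theta_k=0$ otherwise. The table lists $R_0$ in bits.

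| $K$ | $G$ | Best fixed ratio | Two profiles |
|---|---|---|---|
| 10 | 1 | 10.29 | 10.29 |
| 100 | 10 | 10.46 | 12.86 |
| 1000 | 100 | 10.48 | 15.43 |
| 10000 | 1000 | 10.48 | 18.00 |

With a fixed ratio, the common rate saturates. With two profiles it keeps growing with $\log K$.

## VI. Conclusion

Under A1–A4, no code improves on time-varying overlaying by more than 3 bits per receive antenna. Fixed power splitting has a worst-case loss of order $\log K$. With $J$ profiles and a fixed number of common MSs, the worst-case loss is of order $\log K/J^2$, up to an additive constant. We have not treated shared private messages, the case $N_t<N$, or distributed computation of the schedule.

## Appendix A: Proof of Lemma 1

Let $\mathbf H$ be $N\times N$ with i.i.d. $\mathcal{CN}(0,1)$ entries, and let $\psi$ be the digamma function. The Wishart formula gives $\mathbb E\log\det\mathbf H\mathbf H^H=\sum_{i=1}^N\psi(i)=N\psi(N+1)-N$. Since $\psi(N+1)>\log N$,

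$$
\mathbb E\log\det(\mathbf H\mathbf H^H/N)\ge-N. \tag{5}
$$

The dithers make the private symbols independent and uniform on their squares, with variance $\theta_k/N$. They are also independent of the common codewords. The power constraint therefore holds.

In each channel use, private MS $k$ obtains $[\mathbf v+\mathbf H^{-1}\mathbf z/\sqrt{a_k}]\bmod\lambda$. This output is uniform, and modulo reduction does not increase the entropy of the noise. By (5), the mutual information given $u$ is at least

$$
N\log\lambda^2-\mathbb E\log\det\big(\pi e(a_k\mathbf H^H\mathbf H)^{-1}\big)\ge N\big(\log(a_k\theta_k)-c\big).
$$

It is also nonnegative. Averaging over $u$ gives $R_k$.

Common MS $j$ ignores the dithers and sees a Gaussian input in independent noise. For a Gaussian input, Gaussian noise minimizes the mutual information among noises of given covariance [12]. The mutual information given $u$ is thus at least

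$$
\mathbb E\log\det\Big(\mathbf I+\sum_k\frac{b_{jk}}N\mathbf H_{jk}\mathbf H_{jk}^H\Big)
-\mathbb E\log\det\Big(\mathbf I+\sum_k\frac{b_{jk}\theta_k}N\mathbf H_{jk}\mathbf H_{jk}^H\Big).
$$

By Jensen's inequality, the subtracted term is at most $N\log(1+y_j)$. By concavity, the first term is at least $\mathbb E\log\det(\mathbf I+B_j\mathbf H\mathbf H^H/N)$. As in [13], Minkowski's determinant inequality, convexity of $\log(1+e^x)$ and (5) bound this below by

$$
N\log(1+B_j/e)\ge N\log(1+B_j)-N .
$$

Random coding and a union bound over the MSs complete the proof. ∎

## Appendix B: Proof of Lemma 2

### A. Information Across Noise Levels

Fix a code spanning $n$ blocks. Put $d=nTN$ and $V=(W_0,\Omega)$. Given $V$, the codewords of different BSs are independent.

Let $\mathbf S_k\in\mathbb C^d$ be the codeword of BS $k$ after the fading of one of its links, without the path gain. Then $\mathbb E\|\mathbf S_k\|^2\le d$. Let $\mathbf H$ denote all fading, and let $\mathbf Z$ be standard complex Gaussian. Define

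$$
I_k(s)=\tfrac1dI(\mathbf S_k;\mathbf S_k+\sqrt s\,\mathbf Z\mid V,\mathbf H).
$$

All links of BS $k$ have the same fading law, so $I_k$ does not depend on the chosen link.

Fix a common MS $j$ and write $b_k=b_{jk}$. Using the links to this MS, put $\mathbf S=\sum_k\sqrt{b_k}\,\mathbf S_k$ and

$$
I_0(t)=\tfrac1dI(\mathbf S;\mathbf S+\sqrt t\,\mathbf Z\mid V,\mathbf H).
$$

Let $m_k(s)$ and $m_0(t)$ be the minimum mean square errors, divided by $d$, for estimating $\mathbf S_k$ and $\mathbf S$ from these observations and $(V,\mathbf H)$. They are continuous. The I-MMSE relation [8] and linear estimation give

$$
I_k(s)=\int_s^\infty\frac{m_k(x)}{x^2}\,dx\quad(0\le k\le K),\qquad
m_0(t)\le t,\qquad m_k(s)\le\frac s{1+s}\quad(k\ge1). \tag{6}
$$

**Lemma 3 (Window Inequality):** Let $A\subseteq\{1,\dots,K\}$, and let $\sigma_k>0$ satisfy $\sum_{k\in A}\sigma_k=1$. For $0<t_0<t_1$,

$$
I_0(t_0)-I_0(t_1)\ge\sum_{k\in A}\sigma_k\Big[I_k\Big(\frac{\sigma_kt_0}{b_k}\Big)-I_k\Big(\frac{\sigma_kt_1}{b_k}\Big)\Big].
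$$

*Proof:* Following [9], write $\sqrt t\,\mathbf Z=\sum_{k\in A}\sqrt{\sigma_kt}\,\mathbf Z_k$ with independent standard $\mathbf Z_k$. Reveal $\sqrt{b_k}\,\mathbf S_k+\sqrt{\sigma_kt}\,\mathbf Z_k$ for $k\in A$, and reveal $\mathbf S_k$ for $k\notin A$. This can only lower the error in estimating $\mathbf S$. Given $(V,\mathbf H)$, the resulting errors for different $k$ are independent and centered. Hence

$$
m_0(t)\ge\sum_{k\in A}b_k\,m_k(\sigma_kt/b_k).
$$

Divide by $t^2$, integrate over $[t_0,t_1]$ and use (6). ∎

### B. Selection of Noise Levels

**Lemma 4 (Level Selection):** Let $0<s_0\le s_1\le\infty$. Let $f\ge0$ be continuously differentiable with $0\le-sf'(s)\le1$, and read $f(\infty)$ as a limit. For $u\in(0,1)$, let $\rho(u)$ be the largest minimizer of $f(s)+u\log s$ over finite $s\in[s_0,s_1]$. Then $\rho$ is nonincreasing, and

$$
\int\log\big(\rho(u)/s_0\big)\,du=f(s_0)-f(s_1).
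$$

*Proof:* The function $g(u)=\inf_s[f(s)+u\log(s/s_0)]$ is finite, concave and nondecreasing on $[0,\infty)$. As an infimum of continuous functions it is upper semicontinuous, so it is continuous at $0$ as well. We have $g(0)=f(s_1)$. Since $f(s)+\log s$ is nondecreasing, $g(1)=f(s_0)$. Finally, $\log(\rho(u)/s_0)$ is a supergradient of $g$ at $u$. It is therefore nonincreasing and integrates to $g(1)-g(0)$. ∎

Fix $P\in[1,\infty]$. We use $P=\infty$ here and a finite $P$ in Appendix E. By (6), Lemma 4 applies to $I_k$ on $[1/a_k,P/b_k]$ and to $I_0$ on $[1,P]$. Call the resulting functions $\rho_k(u)$ and $t(u)$.

**Lemma 5 (Packing):** If $t(u)\le P/2$, then

$$
\sum_{k:\;a_k\rho_k(u)\ge2}b_k\rho_k(u)\le t(u).
$$

*Proof:* Write $t_0=t(u)$ and $\rho_k=\rho_k(u)$, and suppose the inequality fails. Among the indices with $a_k\rho_k\ge2$, choose an inclusion-minimal set $A$ with

$$
t_1:=\sum_{k\in A}b_k\rho_k>t_0 .
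$$

We claim that $t_1\le P$, and that $\rho_kt_0/t_1\ge1/a_k$ for all $k\in A$.

- If $A=\{k\}$, then $t_1=b_k\rho_k\le P$. Also $\rho_kt_0/t_1=t_0/b_k\ge1/a_k$, because $t_0\ge1$ and $b_k\le a_k$.
- If $|A|\ge2$, split $A$ into two nonempty parts. By minimality, each part contributes at most $t_0$. Hence $t_1\le2t_0\le P$ and $\rho_kt_0/t_1\ge\rho_k/2\ge1/a_k$.

So $\rho_kt_0/t_1$ is a feasible point in the minimization that defines $\rho_k$. Therefore

$$
I_k(\rho_kt_0/t_1)-I_k(\rho_k)\ge u\log(t_1/t_0),\qquad k\in A .
$$

Apply Lemma 3 with $\sigma_k=b_k\rho_k/t_1$ to obtain $I_0(t_0)-I_0(t_1)\ge u\log(t_1/t_0)$. Thus $t_1\in[1,P]$ also minimizes $I_0(t)+u\log t$. This contradicts the choice of $t_0$ as the largest minimizer. ∎

### C. The Schedule

Define

$$
\theta_k(u)=\begin{cases}\min\{\rho_k(u),1\},&\text{if }a_k\min\{\rho_k(u),1\}\ge2,\\0,&\text{otherwise.}\end{cases} \tag{7}
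$$

This function is nonincreasing and takes the required values.

If $\rho_k(u)>1/a_k$, the left derivative of the objective at $\rho_k(u)$ is nonpositive. By (6), this gives $u\le m_k(\rho_k)/\rho_k\le1/(1+\rho_k)$, so $\rho_k\le(1-u)/u$. If $\rho_k(u)=1/a_k$, then $\log(a_k\rho_k)=0$. In both cases,

$$
\log(a_k\rho_k)\le\log\max\{2,a_k\theta_k\}+\log^+\frac{1-u}u .
$$

The last term integrates to $\log2$, so Lemma 4 yields

$$
I_k(1/a_k)-I_k(P/b_k)\le\int\log\max\{2,a_k\theta_k\}\,du+\log2. \tag{8}
$$

Now take $P=\infty$. Then $\rho_k$ does not depend on $j$, so one schedule serves all common MSs. By Lemmas 4 and 5,

$$
I_0(1)=\int\log t(u)\,du\ge\int\log^+y_j(u)\,du. \tag{9}
$$

For a sequence of reliable codes, Fano's inequality gives $R_k\le NI_k(1/a_k)+o(1)$. With (8), this proves (3). It also gives

$$
nTR_0\le I(W_0;\mathbf Y_j^c\mid\Omega,\mathbf H)+o(n)=I(\mathbf S;\mathbf Y_j^c\mid\Omega,\mathbf H)-d\,I_0(1)+o(n).
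$$

The fading matrices are independent and centered, so $\mathbb E\|\mathbf S\|^2\le dB_j$. The first term on the right is thus at most $d\log(1+B_j)$. With (9), this proves (4). ∎

## Appendix C: Proof of Theorem 1

For $x\ge0$, we have $\log\max\{2,x\}\le\log(1+x)+\log2$ and $\log(1+x)\le\log^+x+\log2$. Inserting these in Lemma 2 and letting $\epsilon\to0$ gives $\Gamma(\mathcal C,\mathcal R)\le N\log4$.

Next, $\log(1+x)-(\log x-c)^+\le\log(1+e^c)<\log5$, since $e^c<3.87$. Also $1<\log5$. Lemma 1 therefore gives $\Gamma(\mathcal R,\mathcal C)\le N\log5$.

Finally, use the schedule of Lemma 2 in Lemma 1. Since $c>\log2$, we have $\log\max\{2,x\}\le(\log x-c)^++c$. Each private rate loses at most $N(c+\log2)+\epsilon$, and the common rate loses at most $N(1+\log2)+\epsilon$. For small $\epsilon$, both losses are below $N\log8$. ∎

## Appendix D: Proof of Theorem 2

### A. Upper Bounds

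Take the schedule of Lemma 2. We omit $\epsilon$, which tends to zero at the end. Let $A(u)=\{k:\theta_k(u)>0\}$ and $r_k(u)=\log^+(a_k\theta_k(u))$. The sets $A(u)$ shrink as $u$ grows. By (3),

$$
R_k\le N\int r_k\,du+N\log4. \tag{10}
$$

We describe how to merge an interval $E$ of positive length into one profile. Let $A_E=\bigcup_{u\in E}A(u)$, and let $\bar r_k$ be the average of $r_k$ over $E$. Given offsets $\delta_k\ge0$, put

$$
\hat\theta_k=\frac{e^{(\bar r_k-\delta_k)^+}-1}{a_k}\in[0,1].
$$

Then $\log(1+a_k\hat\theta_k)\ge\bar r_k-\delta_k$. Also $\hat\theta_k=0$ outside $A_E$, and $b_{jk}\hat\theta_k\le\beta_{jk}e^{\bar r_k-\delta_k}$. Convexity of log-sum-exp gives

$$
\log\Big(1+\sum_kb_{jk}\hat\theta_k\Big)\le\frac1{|E|}\int_E\log\Big(1+\sum_{k\in A_E}\beta_{jk}e^{r_k(u)-\delta_k}\Big)du. \tag{11}
$$

Here $\beta_{jk}e^{r_k(u)}$ equals $b_{jk}\theta_k(u)$ for $k\in A(u)$, and equals $\beta_{jk}$ otherwise.

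*One profile.* Take $E=(0,1)$ and $\delta_k=\frac12\log(1+G)$. The argument of the logarithm on the right of (11) is at most

$$
1+\frac{y_j+G}{\sqrt{1+G}}\le3\sqrt{1+G}\,\max\{1,y_j\}.
$$

With (4) and (10), this proves the upper bound in part 1.

*$J$ profiles.* Put $L=M^c\log(1+G)$ and $D_j(u)=1+\sum_{k\in A(u)}\beta_{jk}$. The function

$$
\phi(u)=u+\frac1L\sum_j\log\frac{1+G}{D_j(u)}
$$

is a sum of nondecreasing terms and takes values in $(0,2)$. Divide $[0,2)$ into $J$ equal intervals and take their preimages, discarding those of length zero. Each preimage $E$ is an interval of length at most $2/J$. On it, each $\log D_j$ varies by at most $\Delta=2L/J$.

On $E$, set $\delta_k=\Delta$ if $k$ belongs to $A(u)$ for some but not all $u\in E$. Otherwise set $\delta_k=0$. Since the sets $A(u)$ are nested, each $k$ pays the offset in at most one interval. Its rate therefore loses at most $2N\Delta/J=4NL/J^2$ beyond (10).

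Nestedness also gives $A_E=A(u')$ for some $u'\in E$. In (11), the indices in $A(u)$ contribute at most $y_j(u)$. The remaining indices all have offset $\Delta$, so they contribute at most

$$
e^{-\Delta}D_j(u')\le D_j(u)\le1+y_j(u)/2 .
$$

The last step uses $a_k\theta_k(u)\ge2$ on $A(u)$. The argument of the logarithm is thus at most $2+\frac32y_j\le4\max\{1,y_j\}$. With (4), this proves the upper bound in part 2.

### B. Lower Bounds

By Theorem 1 and the triangle inequality,

$$
\Gamma(\mathcal C,\mathcal R_J)\ge\Gamma(\mathcal R,\mathcal R_J)-N\log5. \tag{12}
$$

In both examples all common MSs have the same gains. We exhibit a point $\mathbf R\in\mathcal R$ and suppose that $(\mathbf R-N\delta\mathbf 1)^+\in\mathcal R_J$. The region $\mathcal R_J$ is parametrized continuously by a compact set, so this point satisfies (2) for some $J$-profile schedule.

*Part 1.* The claim is trivial for $K<4$, so let $K\ge4$ and $a\ge K$. Set every $\theta_k=1$ for a fraction $\tau=\log K/\log(1+a)$ of the time, and every $\theta_k=0$ otherwise. This gives $R_k=N\log K$. As $a\to\infty$, it also gives

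$$
\int\log(1+y_j)\,du=\tau\log(1+\beta Ka)\to\log K .
$$

Suppose $\delta\le\frac12\log K$. The private rates force the single profile to satisfy $a\theta_k\ge Ke^{-\delta}-1\ge Ke^{-\delta}/2$. The common rate then forces

$$
\log(\beta K^2/2)-\delta\le\log K+\delta+o(1).
$$

Hence $\delta\ge\frac12\log(\beta K/2)-o(1)$. The same holds trivially if $\delta>\frac12\log K$. Now apply (12).

*Part 2.* Let $h=4J$, $q=\lfloor K^{1/h}\rfloor$ and $\Delta=\log q$. The claim is trivial if $q<2$, so let $q\ge2$. Take $a_k=q$ and $b_{jk}=1$. For $1\le l\le h$, class $l$ consists of the BSs with $q^{l-1}<k\le q^l$. It has at least $q^l/2$ members.

Use $h$ profiles for equal times. In profile $l$, set $\theta_k=1$ for $k\le q^l$ and $\theta_k=0$ for all other $k$. Put $f_l=(h-l+1)/h$. Every member of class $l$ obtains at least $Nf_l\Delta$. Moreover,

$$
\int\log(1+y_j)\,du\le\frac1h\sum_l l\Delta+\log2=\Delta\sum_lf_l+\log2 .
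$$

Now consider a competing schedule with profiles $\boldsymbol\theta^i$ and time fractions $\mu_i$, for $i\le J$. Define

$$
\ell_i=\log\Big(1+\sum_k\theta_k^i\Big),\qquad F(x)=\sum_i\mu_i\mathbb 1\{\ell_i>x\}.
$$

The mean of $\theta_k^i$ over class $l$ is at most $\min\{1,2e^{\ell_i}q^{-l}\}$. By Jensen's inequality, the mean of $\log(1+q\theta_k^i)$ over that class is at most

$$
\log3+\min\{\Delta,(\ell_i-(l-1)\Delta)^+\}.
$$

Put $\eta=\delta+\log3$. The private and common rate requirements imply, respectively,

$$
\int_{(l-1)\Delta}^{l\Delta}F\ge f_l\Delta-\eta\quad(1\le l\le h),\qquad
\int_0^\infty F=\sum_i\mu_i\ell_i\le\Delta\sum_lf_l+\eta. \tag{13}
$$

At least $J$ of the $2J$ intervals $((l-2)\Delta,l\Delta)$, with $l$ even, contain no $\ell_i$. On each such interval $F$ is constant. For these $l$, the first bound in (13) therefore improves to

$$
f_{l-1}\Delta-\eta=f_l\Delta+\Delta/h-\eta .
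$$

Summing over all $l$ and using the second bound in (13) gives $J\Delta/h\le(h+1)\eta$. Hence $\eta\ge\Delta/(20J)$. Since $\Delta\ge\frac{\log K}{4J}-\log2$,

$$
\delta\ge\frac{\log K}{80J^2}-\log3-\frac{\log2}{20}.
$$

Apply (12) and note that $\log15+\frac1{20}\log2<3$. ∎

## Appendix E: Proof of Theorem 3

### A. Converse

Use Appendix B with $\mathbf S_k$ equal to the codeword $\mathbf X_k$, with $d$ equal to the block length, and with $V$ and $\mathbf H$ constant. Take $P=\max\{a_0,1\}$ and define $\theta_k$ by (7). Then $\theta_k\le\min\{1,P/b_k\}$. We omit the vanishing terms in Fano's inequality.

Since $I_k(s)\le\log(1+1/s)$, inequality (8) gives

$$
R_k\le\int\log\big[(1+b_k/P)\max\{2,a_k\theta_k\}\big]du+\log2. \tag{14}
$$

Adding independent noise increases differential entropy $h(\cdot)$. Also $I(\mathbf X_0;\sqrt{a_0}\,\mathbf X_0+\mathbf S+\sqrt P\,\mathbf Z)\le d\log2$. Hence

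$$
dR_0\le h(\sqrt{a_0}\,\mathbf X_0+\mathbf S+\mathbf Z)-h(\mathbf S+\mathbf Z)\le h(\mathbf S+\sqrt P\,\mathbf Z)+d\log2-h(\mathbf S+\mathbf Z).
$$

The right side equals $d[\log(2P)+I_0(P)-I_0(1)]$. By Lemma 4,

$$
R_0\le\int\log\frac{2P}{t(u)}\,du. \tag{15}
$$

### B. Achievability

*Silent slots.* Make slot $u$ silent if $t(u)>P/2$. There the integrand of (15) is below $\log4$. User $k$ obtains $\log(1+a_k)$, which falls short of the integrand of (14) by at most $\log2$.

*Aligned slots.* In the other slots, $P=a_0\ge2$, and Lemma 5 gives $y:=\sum_kb_k\theta_k\le t(u)$. Let $\Lambda=\sqrt{6P}(\mathbb Z+i\mathbb Z)$ and $n_k=\max\{1,\lfloor\sqrt{b_k/P}\rfloor\}$. Note that $1+b_k/P\le5n_k^2$.

Transmitter $k$ sends the sum of two independent symbols. The first, $Q_k$, is uniform on a centered $n_k\times n_k$ grid in a coset of $\Lambda/\sqrt{b_k}$. The second is uniform on a centered square of variance $\theta_k$. The total power is $(n_k^2-1)P/b_k+\theta_k\le1$.

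If $\theta_k>0$, the translates of this square by the grid points do not overlap, because $\theta_k\le P/b_k$. Thus

$$
I(X_k;Y_k)\ge h(\sqrt{a_k}X_k)-h(Z_k)=\log\frac{6a_k\theta_kn_k^2}{\pi e}.
$$

If $\theta_k=0$, we use the argument of Ozarow and Wyner [14]. Let $U$ be independent and uniform on a centered square of variance $1/a_k$. Its translates do not overlap, because $1/a_k\le P/b_k$. Hence

$$
I(Q_k;Y_k)\ge I(Q_k+U;Y_k)\ge h(Q_k+U)-h(U-Z_k/\sqrt{a_k})\ge\log\frac{3n_k^2}{\pi e}.
$$

In both cases the rate falls short of the integrand of (14) by at most $\log(10\pi e/3)$.

Transmitter 0 makes $\sqrt{a_0}X_0$ uniform on the centered square cell of $\Lambda$, which uses unit power. Receiver 0 subtracts the known coset offsets and reduces modulo $\Lambda$. This removes every $Q_k$, so its rate is at least

$$
\log\frac{6P}{\pi e(1+y)}\ge\log\frac{3P}{\pi e\,t(u)}.
$$

This falls short of the integrand of (15) by at most $\log(2\pi e/3)$.

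After averaging over $u$, every user loses at most $\log(20\pi e/3)<\log64$, that is, less than 6 bits. ∎
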